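\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\st}{\mathit{s.t.}}
\newcommand{\fm}{f_{\operatorname{mom}}}
\newcommand{\fk}{f_{\operatorname{mom},k}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Short Proofs for Log-Polynomial Optimization]
{Short Proofs of Tightness and Convergence in Log-Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choi, Nie, Tang and Zhong showed how flat truncation certifies a moment
relaxation of a log-polynomial optimization problem and yields its global
maximizers. Their proof quotes the Curto--Fialkow theorem on flat moment
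matrices. We prove their theorem in full, the quoted part included, by three
substitutions in Parseval's identity. The only outside fact is that commuting
symmetric matrices can be diagonalized together. We also prove their asymptotic
convergence theorem, with one hypothesis fewer, using a first-order optimality
condition in place of Putinar's Positivstellensatz.
\end{abstract}

\maketitle

\section{Introduction}

A log-polynomial optimization problem has the form
\begin{equation}\label{eq:problem}
\left\{\begin{array}{rl}
f_{\max}\coloneqq\max\limits_{x\in\re^n} & f(x)=\sum\limits_{i=1}^m a_i\log p_i(x)\\
\st & c_j(x)=0\ (j\in\mc E),\\
    & c_j(x)\ge 0\ (j\in\mc I),
\end{array}\right.
\end{equation}
with weights $a_i>0$ and finitely many real polynomials $p_i,c_j$.
Write $K$ for the feasible set and $p=(p_1,\ldots,p_m)$.
As in \cite{CNTZ}, every $p_i$ is nonnegative on $K$, and $f$ is finite at some
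point of $K$. Such problems arise when a likelihood or a cross-entropy is
optimized over a polynomial model.

Choi, Nie, Tang and Zhong \cite{CNTZ} adapted Lasserre's hierarchy \cite{Las01}
to \eqref{eq:problem}. Their main result \cite[Theorem~4.1]{CNTZ} concerns an
optimizer of a relaxation that satisfies the rank condition known as flat
truncation \cite{Nie13}. Such an optimizer is represented by finitely many
points of $K$, and these are global maximizers if $p$ takes the same value at
all of them. The whole difficulty is to produce the points. For this,
\cite{CNTZ} quotes \cite[Theorem~2.7.7]{MPO}, a result due to Curto and Fialkow
\cite{CF96,CF05}. Two kinds of proofs of it are available.

{\it Flat extension proofs} first extend the moment matrix to an infinite one of
the same rank. They then represent the infinite matrix by an atomic measure, and
finally locate the atoms in $K$. The first stage was simplified by Schweighofer
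\cite{Sch08} and by Laurent and Mourrain \cite{LM09}, and the other two by
Laurent \cite{Lau05}.

{\it Operator proofs} use a truncated Gelfand--Naimark--Segal construction; see
Pironio, Navascu\'es and Ac\'in \cite[Theorem~2]{PNA}, and also
\cite{KPV,LQ,Vas12}. They are the shortest proofs we know and the closest to
ours. One builds a Hilbert space from the moment matrix and prescribes
multiplication operators on a spanning set. One checks in turn that the
operators are well defined, that they are self-adjoint, that they commute, and
that polynomials in them reproduce the moments. After diagonalizing, one uses
cyclicity to count the atoms.

\subsection*{Contributions}
We give a self-contained proof of \cite[Theorem~4.1]{CNTZ} that needs no
extension, no auxiliary Hilbert space and no functional calculus. The
observation is that flat truncation is Parseval's identity for a few orthonormal
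polynomials of low degree. One substitution in this identity shows that $n$
explicit symmetric matrices commute. A second one identifies each Fourier
coefficient with a point evaluation, and a third gives the atomic decomposition.
The same polynomials interpolate at the atoms, so the positivity of the weights
and the distinctness and feasibility of the atoms can be read off.

We do not claim the use of commuting symmetric matrices, which our proof shares
with the operator proofs. The saving is that the construction around them, with
its separate verifications, is replaced by one identity. The formulas for the
atoms and weights are those of Gaussian quadrature \cite{GW,Xu}. Up to scaling,
our polynomials represent Vasilescu's orthogonal idempotents \cite{Vas14}, and
testing the constraints on squares of interpolation polynomials is Laurent's
device \cite{Lau05}.

We also treat the other general theorem of that paper, the asymptotic
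convergence of the hierarchy \cite[Theorem~3.4]{CNTZ}. It is derived there from
Putinar's Positivstellensatz \cite{Put93}, under an additional assumption on the
optimal value. We give a short variational proof that needs neither.

Section~\ref{sec:pre} recalls the relaxations. Section~\ref{sec:tight} contains
the entire proof of the main theorem. Section~\ref{sec:asymp}, which is
independent of it, deals with convergence. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection*{Notation}
We keep the notation of \cite{CNTZ}. The space of real polynomials of degree at
most $t$ in $x=(x_1,\ldots,x_n)$ is $\re[x]_t$, and $[x]_t$ is the vector of its
monomials. The cone of sums of squares is $\Sigma[x]$. We set $\log s=-\infty$
for $s\le0$, and optimal values are understood as suprema. Let $d$ be the least
integer such that all $p_i$ and $c_j$ lie in $\re[x]_{2d}$. The data are not all
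constant, so $d\ge1$. (This is implicit in \cite{CNTZ}, as the rank condition is
vacuous for $d=0$.)

\subsection{Moment and localizing matrices}
A vector $y=(y_\alpha)_{|\alpha|\le 2k}$ acts linearly on $\re[x]_{2k}$ by
$\langle x^\alpha,y\rangle=y_\alpha$. For $t\le k$, its part of degree at most
$2t$ is written $y|_{2t}$. The {\it moment matrix} $M_t[y]$ is the matrix of the
bilinear form $(g,h)\mapsto\langle gh,y\rangle$ on $\re[x]_t$, in the monomial
basis. The {\it localizing matrix} $L_c^{(k)}[y]$ is the matrix of
$(g,h)\mapsto\langle cgh,y\rangle$ on $\re[x]_{k-\lceil\deg(c)/2\rceil}$.

\subsection{The relaxations}
The convex relaxation of \eqref{eq:problem} is
\begin{equation}\label{eq:conv}
\left\{\begin{array}{rl}
\fm\coloneqq\max\limits_z & \sum\limits_{i=1}^m a_i\log\langle p_i,z\rangle\\
\st & z\in\operatorname{conv}\{[v]_{2d}: v\in K\}.
\end{array}\right.
\end{equation}
For $k\ge d$, the moment relaxation of order $k$ is
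\begin{equation}\label{eq:mom}
\left\{\begin{array}{rl}
\fk\coloneqq\max\limits_y & \sum\limits_{i=1}^m a_i\log\langle p_i,y\rangle\\
\st & y_0=1,\quad M_k[y]\succeq0,\\
 & L_{c_j}^{(k)}[y]=0\ (j\in\mc E),\quad L_{c_j}^{(k)}[y]\succeq0\ (j\in\mc I).
\end{array}\right.
\end{equation}
Convex combinations of the vectors $[v]_{2k}$ with $v\in K$ are feasible for
\eqref{eq:mom}. Hence
\begin{equation}\label{eq:chain}
f_{\max}\le\fm\le\fk .
\end{equation}
Truncation preserves feasibility, so $\fk$ is nonincreasing in $k$.

\section{Tightness under flat truncation}\label{sec:tight}

We use one fact from linear algebra: for commuting real symmetric matrices
$X_1,\ldots,X_n$, there is an orthogonal $O$ such that all $OX_iO^T$ are
diagonal. (The eigenspaces of $X_1$ are invariant under the other matrices, so
this follows by induction on $n$.) The following is \cite[Theorem~4.1]{CNTZ}.

\begin{theorem}\label{thm:main}
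Let $y^*$ be an optimizer of \eqref{eq:mom} such that, for some integer
$t\in[d,k]$,
\begin{equation}\label{eq:flat}
r\coloneqq\rank M_t[y^*]=\rank M_{t-d}[y^*].
\end{equation}
Then $\fk=\fm$, and there are $r$ distinct points $v_1,\ldots,v_r\in K$ and
weights $\lambda_1,\ldots,\lambda_r>0$ with
\begin{equation}\label{eq:decomp}
y^*|_{2t}=\lambda_1[v_1]_{2t}+\cdots+\lambda_r[v_r]_{2t}.
\end{equation}
If moreover $p(v_1)=\cdots=p(v_r)$, then $f_{\max}=\fm=\fk$ and every $v_s$ is a
global maximizer of \eqref{eq:problem}.
\end{theorem}

\begin{proof}
Write $\ell(g)=\langle g,y^*\rangle$, and apply $\ell$ to matrices entrywise.
As $M_{t-d}[y^*]\succeq0$ has rank $r$, there is a vector
$q=(q_1,\ldots,q_r)^T$ of polynomials in $\re[x]_{t-d}$ with $\ell(qq^T)=I_r$.
Every such $q$ satisfies Parseval's identity
\begin{equation}\label{eq:parseval}
\ell(gh)=\sum_{s=1}^r\ell(gq_s)\,\ell(q_sh)\qquad(g,h\in\re[x]_t).
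\end{equation}
Indeed, this is clear if $h$ is one of the $q_s$, and it reads $0=0$ if $h$ is
in the kernel of $M_t[y^*]$. These $h$ span $\re[x]_t$, because the kernel has
codimension $r$ and the $q_s$, being orthonormal, are independent modulo it.

Let $X_i\coloneqq\ell(x_iqq^T)$, a symmetric matrix. The entries of $x_iq$ have
degree at most $t$. Taking $g$ and $h$ in \eqref{eq:parseval} to be entries of
$x_iq$ and $x_jq$, we get
\[
X_iX_j=\ell(x_ix_jqq^T)=X_jX_i .
\]
After replacing $q$ by $Oq$ for a suitable orthogonal $O$, we may thus assume
that $X_i=\operatorname{diag}(v_{1,i},\ldots,v_{r,i})$ for all $i$.
Put $v_s\coloneqq(v_{s,1},\ldots,v_{s,n})$ and $w_s\coloneqq\ell(q_s)$.

For $h=x_iq_s$, the identity \eqref{eq:parseval} now reads
$\ell(x_igq_s)=v_{s,i}\,\ell(gq_s)$. Removing the variables of a monomial one at
a time, we obtain
\begin{equation}\label{eq:eval}
\ell(gq_s)=w_s\,g(v_s)\qquad(g\in\re[x]_t).
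\end{equation}
Substituting \eqref{eq:eval} in \eqref{eq:parseval} gives
$\ell(gh)=\sum_s w_s^2\,g(v_s)h(v_s)$. Every monomial of degree at most $2t$ is
such a product $gh$, so \eqref{eq:decomp} holds with $\lambda_s=w_s^2$.

For $g=q_b$, the equation \eqref{eq:eval} says that $w_s\,q_b(v_s)$ is $1$ if
$b=s$ and $0$ otherwise. So the $\lambda_s$ are positive and the $v_s$ are
distinct. Since $\deg(c_jq_s^2)\le2t$, it also follows from \eqref{eq:decomp}
that
\[
c_j(v_s)=\ell(c_jq_s^2).
\]
As $\deg(q_s)\le k-d$, the constraints of \eqref{eq:mom} make the right side
zero for $j\in\mc E$ and nonnegative for $j\in\mc I$. Thus $v_s\in K$.

Finally, $\sum_s\lambda_s=y_0^*=1$, so $y^*|_{2d}$ is feasible for
\eqref{eq:conv} and $\fk\le\fm$. If all $p(v_s)$ coincide, then
$\ell(p_i)=p_i(v_s)$ for all $i$ and $s$, whence $\fk=f(v_s)\le f_{\max}$.
By \eqref{eq:chain}, these inequalities are equalities.
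\end{proof}

The uniqueness of the measure, which \cite{CNTZ} mentions before the theorem, is
also visible. The polynomials $(x_i-v_{s,i})q_s$ and $1-\sum_sw_sq_s$ lie in
$\re[x]_t$, and their common zeros are exactly $v_1,\ldots,v_r$. By
\eqref{eq:decomp}, $\ell$ vanishes on their squares. So any measure representing
$y^*|_{2t}$ is supported on these points, and $\ell(q_s^2)=1$ forces its mass at
$v_s$ to be $\lambda_s$.

The proof is also an extraction procedure, as the next example shows.

\begin{example}
Maximize $\log(2+x_1x_2)+\log(1+(x_1+x_2)^2)$ subject to $x_1^2=x_2^2=1$.
Here $d=1$. For $k=2$, the objective of \eqref{eq:mom} equals
$\log(2+y_{11})+\log(3+2y_{11})$, and the constraints give $|y_{11}|\le1$.
One optimizer has $y^*_\alpha=1$ for even $|\alpha|$ and $y^*_\alpha=0$ for odd
$|\alpha|$. It satisfies \eqref{eq:flat} with $t=r=2$. For $q=(1,x_1)^T$,
\[
X_1=X_2=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
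\]
Diagonalizing turns the entries of $q$ into $(1\pm x_1)/\sqrt2$. The atoms are
$\pm(1,1)$, each of weight $1/2$. Both have $p=(3,5)$, so both are global
maximizers and $f_{\max}=\log 15$.
\end{example}

\section{Asymptotic convergence of the hierarchy}\label{sec:asymp}

A {\it quadratic module} is a subset of $\re[x]$ that contains $1$ and is closed
under addition and under multiplication by squares. Let $Q$ be the one generated
by $c_j$ $(j\in\mc I)$ and $\pm c_j$ $(j\in\mc E)$. Every polynomial is a
difference of two squares, so $Q$ is the set
$\operatorname{Ideal}[c_{\mc E}]+\operatorname{QM}[c_{\mc I}]$ of \cite{CNTZ}.

\subsection{The Archimedean condition}
The usual meaning of ``$Q$ is Archimedean'' is that
\begin{equation}\label{eq:arch}
\mbox{for every $g\in\re[x]$ there is $C\in\re$ with $C-g\in Q$.}
\end{equation}
The definition in \cite{CNTZ} asks only for some $b\in Q$ with $\{b\ge0\}$
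compact. The two are known to be equivalent \cite{Schm91}. For completeness we
recall the argument of Berr and W\"ormann \cite{BW}. A reader who takes
\eqref{eq:arch} as the definition can skip it.

First let $Q'$ be any quadratic module containing $\rho=N-\|x\|^2$, where $N>0$.
Then $N-x_i^2\in Q'$, and the identity
\[
N^{|\alpha|+1}-x_i^2x^{2\alpha}=N(N^{|\alpha|}-x^{2\alpha})+x^{2\alpha}(N-x_i^2)
\]
shows inductively that $N^{|\alpha|}-x^{2\alpha}\in Q'$. Adding
$(1\pm x^\alpha)^2$ gives $N^{|\alpha|}+1\pm2x^\alpha\in Q'$. So $Q'$ satisfies
\eqref{eq:arch}.

Now let $T=\Sigma[x]+b\,\Sigma[x]\subseteq Q$, and choose $N$ with $\rho>0$ on
$\{b\ge0\}$. The Krivine--Stengle theorem \cite{Kri,Ste} states that, for any
polynomial $\rho$ positive on $\{b\ge0\}$, there are $\sigma,\tau\in T$ with
$\tau\rho=1+\sigma$. Then $(1+\sigma)\rho=\tau\rho^2\in T$, so
$(1+\sigma)Q'\subseteq T$ for $Q'=\Sigma[x]+\rho\,\Sigma[x]$. Choosing $C$ with
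$C-\sigma\in Q'$, we find that
\[
N(1+\tfrac C2)^2-\|x\|^2=(1+\sigma)\rho+\sigma\|x\|^2
+N(1+\sigma)(C-\sigma)+N(\sigma-\tfrac C2)^2
\]
lies in $T$. We may take $C\ge0$, and then the previous paragraph applies to $Q$.

\subsection{Convergence by reweighting}
Let $S$ be the set of linear functionals $\ell$ on $\re[x]$ with $\ell(1)=1$ and
$\ell\ge0$ on $Q$, under pointwise convergence. It contains the evaluations at
points of $K$. By \eqref{eq:arch}, each $\ell(x^\alpha)$ is bounded on $S$, so
$S$ is a closed subset of a countable product of compact intervals and is
compact.

The next statement is a known dual form of Putinar's theorem. It is usually
proved with the spectral theorem for commuting operators \cite{Put93}, or by
showing that the extreme points of $S$ are multiplicative, which takes a Taylor
approximation of $\sqrt{1-x}$ \cite[Theorem~4.5]{BSS}. For a constructive
approach see \cite{Sch05}. We reweight functionals by squares, as is done in
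\cite{BKS,BSS}, but only infinitesimally, so no approximation is needed.

\begin{prop}\label{prop:point}
If $Q$ is Archimedean, then for every $g\in\re[x]$ there is $v\in K$ with
$g(v)=\max_{\ell\in S}\ell(g)$.
\end{prop}

\begin{proof}
Call a nonempty compact set $F\subseteq S$ {\it stable} if it contains the
functional $u\mapsto\ell(h^2u)/\ell(h^2)$ whenever $\ell\in F$, $h\in\re[x]$ and
$\ell(h^2)>0$. Since $h^2Q\subseteq Q$, the set $S$ is stable.

Let $F$ be stable and $\phi\in\re[x]$. Let $F'\subseteq F$ be the nonempty
compact set on which $\ell(\phi)$ attains its maximum $\gamma$ over $F$. Fix
$\ell\in F'$ and $u\in\re[x]$. For all small $\epsilon$ of either sign,
stability with $h=1+\epsilon u$ gives
\[
0\ge\ell\big(h^2(\phi-\gamma)\big)
=2\epsilon\,\ell\big(u(\phi-\gamma)\big)+\epsilon^2\ell\big(u^2(\phi-\gamma)\big).
\]
Hence
\begin{equation}\label{eq:first}
\ell(u\phi)=\gamma\,\ell(u)\qquad(\ell\in F',\ u\in\re[x]).
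\end{equation}
Taking $u$ to be a square in \eqref{eq:first} shows that $F'$ is stable too.

Starting from $S$, apply this step successively with $\phi=g,x_1,\ldots,x_n$,
and take $\ell$ in the last set. It maximizes $\ell(g)$ over $S$. By
\eqref{eq:first}, there is $v\in\re^n$ with $\ell(ux_i)=v_i\,\ell(u)$ for all
$u$ and $i$. So $\ell$ is evaluation at $v$, and $v\in K$ because $\ell\ge0$ on
$Q$.
\end{proof}

\begin{theorem}\label{thm:asymp}
If $Q$ is Archimedean, then $\fk\to\fm$ as $k\to\infty$.
\end{theorem}

\begin{proof}
Suppose not. By \eqref{eq:chain} and monotonicity, there are a real
$\theta>\fm$ and, for each $k$, a feasible point $y^{(k)}$ of \eqref{eq:mom}
with objective value at least $\theta$. For fixed $g\in Q$, we have
$\langle g,y^{(k)}\rangle\ge0$ once $k$ is large. By \eqref{eq:arch}, each
$y^{(k)}_\alpha$ therefore stays bounded as $k\to\infty$, and a diagonal
subsequence converges to some $\ell\in S$. By continuity,
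$\sum_ia_i\log\ell(p_i)\ge\theta$.

Thus $z=\ell([x]_{2d})$ lies outside the feasible set of \eqref{eq:conv}. That
set is convex, and it is compact because $K$ is. A separating hyperplane gives
$g\in\re[x]_{2d}$ with $\ell(g)>g(v)$ for all $v\in K$, contrary to
Proposition~\ref{prop:point}.
\end{proof}

In \cite[Theorem~3.4]{CNTZ} there is a further hypothesis, which amounts to
$\fm=\sum_ia_i\log\max_Kp_i$. It fails already in \cite[Example~3.1]{CNTZ},
where the two sides are $\log(1+\epsilon)$ and $\log(2+\epsilon)$.
Theorem~\ref{thm:asymp} shows that it can be dropped.

\section{Conclusion and Discussions}\label{sec:con}

Both proofs find a point $v$ by exhibiting a functional on which multiplication
by $x_i$ acts as the scalar $v_i$. Under flat truncation, Parseval's identity
supplies $r$ such functionals at once. Under the Archimedean condition, a
first-order optimality condition supplies one for each linear objective.

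The rank-one and concave cases \cite[Corollary~4.2, Theorem~4.4]{CNTZ} rely on
moment theory only through \eqref{eq:decomp}, so they now have elementary proofs
as well. The results of \cite{CNTZ} on SOS-concave data and Lagrange multiplier
expressions use other tools and are not revisited here. Our proof of
Theorem~\ref{thm:asymp} is by compactness and gives no rate of convergence.

\end{document}
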